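# One Triple Is Enough: A Short Proof That Labeling Tricks Boost GNNs on Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A plain graph neural network (GNN) represents a subgraph by pooling node embeddings computed without knowledge of that subgraph. In their analysis of GLASS, Wang & Zhang (2022) state that every low-degree graph on $n$ nodes has $\omega(2^n n^{2\epsilon-1})$ pairs of subgraphs that plain GNNs confuse and that a labeling trick separates. Their proof counts many triples of nodes and pads both subgraphs of a pair with the same node set. We observe that the two paddings can differ, provided the one with more edges goes to the side that already has an extra edge. A single triple and the pigeonhole principle then suffice. The shorter proof raises the count to $4^{n-n^{o(1)}}$, out of fewer than $4^n$ pairs in total. For $h$ layers, it allows degrees $O(\log^a n)$ whenever $a(h-1)<1$. A separate construction shows that this range of exponents cannot be enlarged.

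## 1 Introduction

Many prediction tasks concern a subgraph of a large graph, such as a group of proteins in an interaction network. The most direct model runs a GNN on the whole graph and pools the embeddings of the subgraph's nodes. While passing messages, this model cannot tell which neighbors belong to the subgraph. GLASS (Wang & Zhang, 2022) supplies that information through a zero-one label on each node.

How much does the label help a GNN of practical strength? Wang & Zhang answer this in Appendix A.5 of their paper, which they identify as their main theoretical contribution. The new result there, Theorem 3, concerns featureless $n$-node graphs whose degrees lie between $1$ and a small power of $\log n$. It gives $\omega(2^n n^{2\epsilon-1})$ pairs of non-isomorphic subgraphs that no $h$-layer plain GNN distinguishes, but that a GNN with labels does. We call it the *counting theorem*.

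The existing proof enumerates local structures to find many indistinguishable nodes. It partitions these nodes by their neighbor sets, estimates a sum of squares to count the pairs in different parts, and extends each pair to many pairs of subgraphs. The partition and the estimate are needed only because the two subgraphs are required to differ in a single node.

**Present work** We drop that requirement. Our proof (Appendix A.1) bounds the number of node colors by a one-line recursion, fixes one triple of nodes, and applies the pigeonhole principle to node sets. It needs no enumeration of neighborhoods, no partition by neighbor sets, no count of triples, and no lemma from earlier work. It also gives a larger count under a weaker hypothesis. The degree bound of the counting theorem appears in three forms in the literature. We prove two of them for every depth. The third omits a factor that depends on the depth, and we prove it in all the cases in which it is true.

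## 2 Related Work

**Labeling trick.** Zhang et al. (2021) formalize labeling tricks and prove a counting theorem for links (their Theorem 2). They use triples $(u,v,w)$ in which $u$ and $v$ look alike to the GNN and $w$ is adjacent to $u$ but not to $v$. Wang & Zhang (2022) pad these triples to subgraphs and separate the subgraphs by density. Wang et al. (2025) restate both results with a different degree bound. We know of no essentially different proof. The triple and the use of edge counts in our argument come from these works. What we add is the use of two different paddings, ordered by edge count.

**Weisfeiler-Lehman colors.** The correspondence between message passing and the 1-WL test is due to Xu et al. (2019) and Morris et al. (2019). Histograms of WL colors underlie the graph kernels of Shervashidze et al. (2011) and the subgraph kernels of Kim & Oh (2024). We use only the fact that few colors allow few histograms. Our sharpness example borrows the coordinate shift of de Bruijn graphs. Kang & Pirot (2015) use circular versions of those graphs for a different problem.

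## 3 Preliminaries

Let $\mathcal G=(\mathbb V,\mathbb E)$ be a simple undirected graph with $n$ nodes and no node features. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. As in GLASS, subgraphs are induced, so we identify a subgraph with its node set $S\subseteq\mathbb V$. Its number of edges is $e(S)$. If $e(S)\ne e(T)$, then $S$ and $T$ are non-isomorphic, both as abstract graphs and as subgraphs placed in $\mathcal G$. Pairs of subgraphs are unordered, and $\{\!\{\cdot\}\!\}$ denotes a multiset.

**Plain and Labeled GNNs.** An $h$-layer *plain GNN* starts from the same vector $\boldsymbol z_v^{(0)}$ at every node and computes

$$\boldsymbol z_v^{(t+1)}=f_t\big(\boldsymbol z_v^{(t)},\{\!\{\boldsymbol z_y^{(t)}\mid y\in N(v)\}\!\}\big),\qquad \boldsymbol z_S=\text{READOUT}\big(\{\!\{\boldsymbol z_v^{(h)}\mid v\in S\}\!\}\big),\tag{1}$$

where the functions $f_t$ and READOUT are arbitrary. With the *zero-one labeling trick*, node $v$ instead starts from $l_v^{(S)}$, which is $1$ if $v\in S$ and $0$ otherwise. A *WLGNN* attains the power of 1-WL by taking all these functions injective. It therefore separates whatever any network of the form (1) with the same depth and inputs separates.

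**Colors and Profiles.** Let $c_0$ be constant on $\mathbb V$, and define the WL colors by

$$c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(y)\mid y\in N(v)\}\!\}\big).\tag{2}$$

The *profile* of $S$ is $\{\!\{c_h(v)\mid v\in S\}\!\}$. By induction on $t$, the embedding $\boldsymbol z_v^{(t)}$ of a plain GNN is a function of $c_t(v)$. Hence subgraphs with equal profiles have equal representations in every $h$-layer plain GNN.

## 4 A Comparison between One Padding and Two

Consider a long cycle. All nodes have the same color, so a plain GNN sees only the size of a subgraph. Take adjacent nodes $u,w$ and a distant node $v$. Call $A$ a *padding* if it contains $w$ and no other node of $N[u]\cup N[v]$. Adding $u$ to a padding creates one edge, and adding $v$ creates none.

The earlier proof compares $A\cup\{u\}$ with $A\cup\{v\}$. One triple yields fewer than $2^n$ such pairs, which is why that proof must count triples. Even all triples together yield at most $\binom n2 2^{n-2}$ pairs.

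Now take any two paddings of equal size, and name them so that $e(A)\ge e(B)$. Then $A\cup\{u\}$ still has more edges than $B\cup\{v\}$. We need to know nothing about the values of $e(A)$ and $e(B)$, and the number of pairs is roughly squared. In a general graph, we only have to replace equal size by equal profile.

## 5 The Counting Theorem

### 5.1 Counting with One Triple

**Theorem 1.** *Fix an integer $h\ge1$ and a real $a\ge0$ with $a(h-1)<1$. Let $\mathcal G$ be a featureless graph with $n$ nodes whose degrees lie between $1$ and $O(\log^a n)$. Then $\mathcal G$ has at least $4^{\,n-n^{o(1)}}$ pairs of non-isomorphic subgraphs such that every $h$-layer plain GNN gives both members the same representation, while an $h$-layer WLGNN with the zero-one labeling trick distinguishes them.*

The complete proof is in Appendix A.1. The count exceeds $3^n$ for large $n$, so it is $\omega(2^n n^{2\epsilon-1})$ for every fixed $\epsilon$. The base $4$ is optimal, since there are only $2^n$ subgraphs. Appendix A.2 shows that any valid labeling trick can replace the zero-one labels.

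### 5.2 The Degree Condition

Table 1 lists the three forms of the hypothesis. We take $0<\epsilon\le 1$, since no large graph satisfies them when $\epsilon>1$.

Table 1: Degree bounds in the counting theorem.

| Source | Degree bound | Cases given by Theorem 1 |
|---|---|---|
| Wang & Zhang (2022), in the proof of Theorem 3 | $O(\log^{(1-\epsilon)/(2h)}n)$ | all $h$ and $\epsilon$ |
| Wang et al. (2025), restatement | $((1-\epsilon)\log n)^{1/(2h+2)}$ | all $h$ and $\epsilon$ |
| Wang & Zhang (2022), in the statement of Theorem 3 | $O(\log^{(1-\epsilon)/2}n)$ | $(h-1)(1-\epsilon)<2$ |

The last row appears to be a misprint of the first, which is also the bound that Zhang et al. (2021) use for links. Even read literally, the last row follows from Theorem 1 in every case in which it holds, including all $h\le3$. The remaining cases fail by the next proposition, which is proved in Appendix A.3 and is not used for Theorem 1.

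**Proposition 1.** *For every $h\ge2$, there are arbitrarily large featureless graphs, with $n$ nodes and degrees between $1$ and $7(\log_2 n)^{1/(h-1)}$, on which an $h$-layer plain WLGNN distinguishes every two distinct subgraphs.*

Thus, when $a(h-1)\ge1$, not even one pair is guaranteed.

## 6 Conclusion

The counting theorem for GLASS follows from a single triple of nodes once the two subgraphs may have different paddings. The same argument gives the optimal exponential rate and the full range of degree exponents. Like the original theorem, it labels one subgraph at a time. It makes no claim about the max-zero-one labels that GLASS shares across a batch.

## A Appendix

### A.1 Proof of Theorem 1

*Proof.* Let $\Delta$ be the maximum degree, let $q_t$ be the number of values taken by $c_t$, and put $q=q_h$.

**(1) Few colors.** The color $c_1$ records only the degree, so $q_1\le\Delta$. A color of round $t+1$ is specified by a nonempty list of at most $\Delta+1$ colors of round $t$. Filling the list with blanks to length $\Delta+1$ gives $q_{t+1}+1\le(q_t+1)^{\Delta+1}$. Since $a(h-1)<1$,

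$$\log q\le(\Delta+1)^{h-1}\log(\Delta+1)=o(\log n),\qquad\text{so}\qquad q=n^{o(1)}.$$

**(2) One triple.** For large $n$ we have $n>q(\Delta+1)$, so some color class of $c_h$ has more than $\Delta+1$ nodes. Choose a node $u$ in this class, a neighbor $w$ of $u$, and a node $v$ in the class outside $N[w]$.

**(3) Two paddings.** At least $2^{n-2\Delta-2}$ sets $A\subseteq\mathbb V$ satisfy $A\cap(N[u]\cup N[v])=\{w\}$. Each of them omits $u$ and $v$, contains exactly one neighbor of $u$, and contains no neighbor of $v$. There are at most $(n+1)^q$ profiles, so some

$$M\ge \frac{2^{n-2\Delta-2}}{(n+1)^q}=2^{\,n-n^{o(1)}}$$

of these sets share one profile. Take any two of the $M$ sets and name them so that $e(A)\ge e(B)$. Then $A\cup\{u\}$ and $B\cup\{v\}$ have equal profiles, so no $h$-layer plain GNN distinguishes them. However,

$$e(A\cup\{u\})=e(A)+1>e(B)=e(B\cup\{v\}).$$

Hence they are non-isomorphic. A labeled WLGNN distinguishes them, because one layer of sum aggregation, followed by identity layers and sum pooling, computes

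$$\sum_{x\in S}\ \sum_{y\in N(x)}l_y^{(S)}=2e(S).\tag{3}$$

Deleting $u$ and $v$ recovers $\{A,B\}$, so these $\binom M2\ge4^{\,n-n^{o(1)}}$ pairs are all different. $\square$

### A.2 Other Labels and Other Targets

**Arbitrary labeling tricks.** By Definition 2 of Wang & Zhang (2022), the label matrices of a valid labeling trick satisfy $\boldsymbol L^{(S)}=\pi(\boldsymbol L^{(S')})\Rightarrow S=\pi(S')$ for every node permutation $\pi$. Take $S'=S$ and let $\pi$ swap a node inside $S$ with a node outside. Then $\pi(S)\neq S$, so the two nodes have different labels.

The output of a labeled WLGNN on $S$ determines the multiset, over $x\in S$, of the label of $x$ together with the labels of its neighbors. It therefore determines which labels occur in $S$. Counting the neighbors that carry such labels gives $2e(S)$. So every valid labeling trick separates the pairs of Appendix A.1.

**Density and cut ratio.** The sum (3) is also the computation behind Theorem 1 of Wang & Zhang (2022), which we recall for completeness. Summing the vector $\big(1,\ \sum_{y\in N(x)}l_y^{(S)},\ \sum_{y\in N(x)}(1-l_y^{(S)})\big)$ over $x\in S$ gives $(s,2e(S),b)$, where $s=|S|$ and $b$ is the number of edges leaving $S$. On a given graph, this vector determines the density $2e(S)/(s(s-1))$ and the cut ratio $b/(s(n-s))$ whenever they are defined.

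### A.3 Proof of Proposition 1

*Proof.* It suffices to build graphs on which $c_h$ is injective. Distinct node sets then have distinct profiles, and a plain WLGNN separates them.

**(1) The graph.** Let $r=h-1$ and $d\ge7$. The nodes are the pairs $(i,x)$ with $i\in\mathbb Z_{2d+1}$ and $x:\mathbb Z_d^{\,r}\to\{0,1\}$. Thus $n=(2d+1)2^{d^r}$, and $d\le(\log_2n)^{1/r}$. For $j=1,\dots,d$, define a permutation $\sigma_j$ of the functions $x$ by

$$(\sigma_jx)(p_1,\dots,p_r)=x(p_r+j,\ p_1,\dots,p_{r-1}),$$

and join $(i,x)$ to $(i+j,\sigma_jx)$. Each node $(i,x)$ now has exactly one neighbor with each first coordinate other than $i$, so its degree is $2d$.

Next, group the nodes by the value of $(i,x(0,\dots,0))$. There are $4d+2$ groups, each of size $2m$, where $m=2^{d^r-2}\ge4d+2$. For $k=1,\dots,4d+2$, add a $k$-regular graph inside the $k$-th group: split the group into two copies of $\mathbb Z_m$, and join $s$ in the first copy to $s+1,\dots,s+k$ in the second. The new edges join nodes with equal first coordinates. A node in the $k$-th group has degree $2d+k\le7d$, so its degree determines $i$ and $x(0,\dots,0)$.

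**(2) The colors.** We claim that, for $0\le t\le r$, the color $c_{t+1}(i,x)$ determines $i$ and all the values $x(p_1,\dots,p_t,0,\dots,0)$. The case $t=0$ follows from (1).

Suppose the claim holds for some $t<r$. The color $c_{t+2}(i,x)$ determines $i$ and the multiset of the colors $c_{t+1}$ of the neighbors. These colors reveal first coordinates. For each $j=1,\dots,d$, we can therefore pick out the color of $(i+j,\sigma_jx)$, the only neighbor with first coordinate $i+j$. By the induction hypothesis, that color determines all the values

$$(\sigma_jx)(p_1,\dots,p_t,0,\dots,0)=x(j,p_1,\dots,p_t,0,\dots,0),$$

where the equality uses $t<r$. Since $j$ runs through all of $\mathbb Z_d$, the claim holds for $t+1$.

Taking $t=r$ shows that $c_h(i,x)$ determines $(i,x)$. $\square$
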